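# Algebraic quantum operations can be split exactly between the nodes of a spacetime game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every finite-dimensional quantum channel with algebraic matrix entries can be carried out without error by spacelike-separated agents. They need only a finite-dimensional entangled state and one round of classical messages, sent from every input location to every output location. For unitaries, and for projective measurements whose result must appear at two or more locations, this gives a characterization: a perfect one-round protocol with finite-dimensional resources exists if and only if the operation is algebraic up to local unitaries. Necessity follows a recent argument of Folkertsma, Grinko, Muuss and Speelman, and our contribution is sufficiency. There are two consequences for spacetime games. Any finite circuit that implements an algebraic channel can be collapsed exactly onto its input and output locations. In games with perfect information and without crowns, a behavior with algebraic probabilities can be played with finite-dimensional systems if and only if it has a finite-dimensional quantum model on the associated contextuality scenario.

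## 1 Introduction

Quantum theory assigns operations to composite systems without asking where their parts are located. Relativity does ask, and the tension has been discussed since Landau and Peierls [1] and Aharonov and Albert [2]. Suppose that the parts of a system are handed to distant agents who have no time to meet. Which joint operations can they still perform?

The question arises in a precise form in Fourny's spacetime games [3], in which observers and nature make decisions at points of Minkowski spacetime. Fourny [4] identifies a class of these games with a class of the causal contextuality scenarios of Abramsky, Barbosa and Searle [5]. His construction merges observers who act under the same enabling conditions into one node (rule AB2 in [4]). The merge respects the combinatorics of the game. However, a single node can apply any joint operation to the quantum systems it receives. To read the correspondence physically, one needs to know whether the node can be split again.

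Splitting a node is known as non-local quantum computation. Three kinds of results are available:

- Every operation can be split up to an arbitrarily small error, with entanglement that grows as the error shrinks [6–8].
- Special families can be split exactly with finite entanglement. They include Clifford+T circuits [9, 10] and controlled phases whose angle is a rational multiple of $\pi$ [11].
- Almost no unitary can be split exactly with finite entanglement. Folkertsma, Grinko, Muuss and Speelman [12] proved this and found an arithmetic obstruction, which excludes $\mathrm{diag}(1,1,1,e^{\mathrm i})$ because $e^{\mathrm i}$ is transcendental.

In this paper, we show that transcendence is the only obstruction. Every finite-dimensional channel with algebraic entries can be split exactly, for any number of agents, provided that every input location can send a message to every output location (Theorem 1). This determines which unitaries can be split, and which projective measurements can be announced at two or more locations (Theorem 2).

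We then return to general causal orders. For an algebraic channel, the intermediate gates of a finite circuit can always be removed (Theorem 3). In games with perfect information and without crowns, the algebraic behaviors that can be played with finite-dimensional systems are exactly those with a finite-dimensional quantum model (Theorem 4). Our results concern existence, and we give no bound on the entanglement used.

## 2 Background

All Hilbert spaces are finite-dimensional and come with a standard basis. All games and circuits are finite.

### 2.1 Spacetime games and their quantum models

We use spacetime games with perfect information [3, 4]. Such a game is a directed acyclic graph in which each node $N$ has a non-empty set $\chi(N)$ of actions, and each edge is labeled with an action of its source. We write $M\prec N$ if $M$ is an ancestor of $N$. The nodes are divided into a set $\mathcal I$ played by observers and a set $\mathcal X$ played by nature, who is called Alfred in [4]. Payoffs play no role here.

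A node is *active* if the labels of all its incoming edges have been played. A *complete history* $z$ assigns an action to every active node and $\bot$ to every other node. We assume that each node is active in some complete history. A node therefore determines the actions taken at all its ancestors whenever it is active.

A pure strategy of the observers is a tuple $s\in\prod_{i\in\mathcal I}\chi(i)$. We write $z\sim s$ if $z$ agrees with $s$ at the active observer nodes. A *behavior* is a function $p\ge0$ on complete histories with $\sum_{z\sim s}p(z)=1$ for every $s$. We view it as a classical channel with input $s_i$ at each $i\in\mathcal I$ and output $z(x)$ at each $x\in\mathcal X$.

The associated scenario has $\mathcal X$ as its set of measurements. Its natural cover [4] declares measurements compatible if they are active in a common complete history.

**Definition 1 (Quantum model).** A quantum model of $p$ consists of a unit vector $\psi$ and projective measurements $(P_{x,a})_{a\in\chi(x)}$, for $x\in\mathcal X$, such that compatible measurements commute and
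$$p(z)=\Big\langle\psi\Big|\prod_{x\in\mathcal X,\ z(x)\neq\bot}P_{x,z(x)}\Big|\psi\Big\rangle .$$

### 2.2 Circuits and one-round protocols

Consider a channel from $A_1\otimes\dots\otimes A_n$ to $B_1\otimes\dots\otimes B_m$ and a relation $i\leadsto j$ between inputs and outputs. A *circuit* is an acyclic network of channels, in which state preparations and discards are allowed. It *respects* $\leadsto$ if it has a path from $A_i$ to $B_j$ only when $i\leadsto j$.

**Definition 2 (One-round protocol).** A one-round protocol along $\leadsto$ is a circuit of the following form:

- A source distributes a fixed state among $n$ senders and $m$ receivers.
- Sender $i$ applies a channel to $A_i$ and her share, and sends a message to each receiver $j$ with $i\leadsto j$.
- Receiver $j$ applies a channel to his share and his messages, and outputs $B_j$.

A channel *can be split* if it is implemented exactly by a one-round protocol along the relation that contains all pairs $(i,j)$.

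A one-round protocol needs no laboratories other than the inputs, the outputs and a point in their common past. Geometry can force this form. Place two inputs at the positions $(\pm1,0)$ at time $0$, and two outputs at $(0,\pm1)$ at time $3/2$. Each input precedes each output, but no point lies after both inputs and before both outputs. Every circuit placed in this spacetime becomes a one-round protocol once its gates are regrouped.

### 2.3 Algebraic operations

A matrix is *algebraic* if its entries are algebraic numbers, and *dyadic* if they lie in $\mathbb Z[1/2]$. A channel is algebraic if its Choi matrix is. It then has an algebraic Stinespring isometry, obtained from the square root of the Choi matrix. A circuit is algebraic if all its gates are.

We use the following known facts.

- **(F1)** A non-empty semialgebraic set defined over the real algebraic numbers has a point with algebraic coordinates. Its connected components are sets of the same kind. Two points of a component are joined by a continuous path that is $C^1$ outside finitely many parameter values [13, Chapters 2 and 5].
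- **(F2)** Let $K$ be a number field containing $\mathrm i=\sqrt{-1}$. Choose embeddings $\sigma_1,\dots,\sigma_r:K\to\mathbb C$, one from each complex conjugate pair. They identify $K\otimes_{\mathbb Q}\mathbb R$ with $\mathbb C^r$. In particular, $K$ is dense in $\mathbb C^r$.
- **(F3)** A unitary on qubits with entries in $\mathbb Z[1/\sqrt2,\mathrm i]$ is implemented exactly by a Clifford+T circuit, with one ancilla that starts and ends in $|0\rangle$ [14].

## 3 Results

### 3.1 Splitting an algebraic node

The main result is the following.

**Theorem 1.** *Every algebraic channel from $A_1\otimes\dots\otimes A_n$ to $B_1\otimes\dots\otimes B_m$ can be split. The protocol can be chosen algebraic, with classical messages only.*

The senders first encode their inputs locally. We choose the encoding so that the remaining task is a dyadic unitary, and hence a Clifford+T circuit.

Throughout Section 3.1, we write $d_i=\dim A_i$ and $d=d_1\cdots d_n$. We fix an algebraic Stinespring isometry
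$$V:\mathbb C^d\to B_1\otimes\dots\otimes B_m\otimes E .$$
We also fix a number field $K\subset\mathbb C$ that is stable under complex conjugation and contains $\mathrm i$, the $d$-th roots of unity and the entries of $V$. Elements of $K^d$ are row vectors. A finite list of such vectors, with repetitions allowed, is identified with the matrix that has them as rows.

#### 3.1.1 Grids

Let $\mathcal W_i$ be the set of the $d_i^2$ Weyl (shift and clock) operators on $A_i$. It contains the identity, its entries lie in $K$, and
$$\sum_{W\in\mathcal W_i}\overline{W_{ba}}\,W_{b'a'}=d_i\,\delta_{aa'}\delta_{bb'}. \tag{1}$$

**Definition 3 (Grid).** A *local list* for sender $i$ is a finite list $L_i$ of matrices $tW$, with $t\in K$ and $W\in\mathcal W_i$, subject to one condition: the sum of $|t|^2$ over the entries with a given $W$ is a number $c_i>0$ independent of $W$. The *grid* with seed $x\in K^d$ and local lists $L_1,\dots,L_n$ is the list of the vectors
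$$x\,(M_1\otimes\dots\otimes M_n),\qquad M_i\in L_i .$$

By (1), a grid $F$ satisfies
$$F^\dagger F=\Big(xx^\dagger\prod_i c_id_i\Big)\mathbb 1. \tag{2}$$

**Lemma 1.** *Let $F$ be a non-zero concatenation of grids, so that $F^\dagger F=c\mathbb 1$ with $c>0$. With an algebraic shared state and algebraic local isometries, the senders can map their joint input $\psi$ to $c^{-1/2}F\psi$. The rows of $F$ are indexed by tuples $(y_1,\dots,y_n)$, and sender $i$ holds $y_i$.*

*Proof.* First consider one grid. The senders share the vector $\sum_b x_b|b\rangle$ in a copy of $A_1\otimes\dots\otimes A_n$. Sender $i$ applies to her input and her share the map
$$|a\rangle|b\rangle\mapsto\sum_{M\in L_i}M_{ba}\,|M\rangle ,$$
where the states $|M\rangle$ are orthonormal and indexed by the positions in $L_i$. By (1), this map is $\sqrt{c_id_i}$ times an isometry. The resulting amplitude of $|M_1,\dots,M_n\rangle$ is $x(M_1\otimes\dots\otimes M_n)\psi$.

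For several grids, indexed by $\gamma$, the senders share
$$c^{-1/2}\sum_\gamma\Big(\prod_i c_{\gamma,i}d_i\Big)^{1/2}|\gamma\rangle^{\otimes n}\otimes\sum_b (x_\gamma)_b|b\rangle ,$$
which is a unit vector by (2). Each applies the normalized isometry selected by her copy of $\gamma$. The label $y_i$ consists of $\gamma$ and a position in her local list. ∎

#### 3.1.2 Gram tensors over the rationals

Equation (2) says that grids and $V$ have proportional Gram matrices over $\mathbb C$. We need to match a finer invariant, which treats $K^d$ as a vector space over $\mathbb Q$. Put
$$\mathbb E=K^d\otimes_{\mathbb Q}\mathbb R\cong(\mathbb C^d)^r .$$

**Definition 4 (Gram tensor).** The Gram tensor of a list $F$ in $K^d$ is
$$G(F)=\sum_{f\in F}f\otimes f\ \in\ \mathrm{Sym}^2_{\mathbb R}(\mathbb E).$$

Gram tensors are rational points of this space, for the rational structure given by $K^d$. For $1\le s\le r$, the *block* $G_s$ of a tensor $G$ is the Hermitian $d\times d$ matrix that depends linearly on $G$ and satisfies
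$$G(F)_s=\sigma_s(F)^\dagger\sigma_s(F).$$

The ring $\mathbb C^r$ acts on $\mathbb E$ by rescaling the $r$ factors, and hence acts on tensors. Call a tensor *invariant* if it is fixed by the torus $\mathbb T=U(1)^r$. Averaging over $\mathbb T$ preserves the blocks. An invariant tensor is determined by its blocks, because the $\mathbb T$-invariant real quadratic forms on $(\mathbb C^d)^r$ are the sums of Hermitian forms on the factors.

Call an index $s$ *unitary* if $\sigma_s(\bar t)=\overline{\sigma_s(t)}$ for all $t\in K$. If $s$ is unitary and $F^\dagger F$ is scalar, then $G(F)_s=\sigma_s(F^\dagger F)$ is scalar.

We consider three convex cones:

- $\mathcal C$ is generated by the Gram tensors of grids.
- $\mathcal C'$ is generated by the tensors $G(tV)$ with $t\in K$.
- $\mathcal Z$ consists of the invariant tensors whose blocks are all positive semidefinite, and are scalar at the unitary indices.

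The invariant elements of $\mathcal C$ and of $\mathcal C'$ lie in $\mathcal Z$. Both $\mathcal C$ and $\mathcal C'$ are stable under the action of $K$. By (F2), their closures are stable under all of $\mathbb C^r$.

**Lemma 2.** *The cone $\mathcal Z$ is contained in the closure $\overline{\mathcal C}$.*

*Proof.* Fix $s$ and a grid $F$. Act on $G(F)$ with the $s$-th coordinate vector of $\mathbb C^r$, and average over $\mathbb T$. This gives an invariant element of $\overline{\mathcal C}$ whose block at $s$ is $G(F)_s$ and whose other blocks vanish. It therefore suffices to show that the matrices $G(F)_s$ generate, as a closed cone, all the blocks allowed at $s$.

If $s$ is unitary, any grid with a non-zero seed gives a positive multiple of the identity, as required.

Suppose that $s$ is not unitary. The embedding $t\mapsto\sigma_s(\bar t)$ differs from $\overline{\sigma_s}$ by assumption, and it differs from $\sigma_s$ at $t=\mathrm i$. By (F2), there is $t\in K$ with $0<|\sigma_s(t)|<|\sigma_s(\bar t)|$. The number $u=t/\bar t$ then satisfies
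$$|u|=1,\qquad|\sigma_s(u)|<1 .$$
For every $k$, the identity together with the matrices $u^kW$, for $W\neq\mathbb 1$, is a local list. Let $F_k$ be the grid with these lists and seed $x$. Under $\sigma_s$, all its rows tend to zero as $k\to\infty$, except the row $x$ itself. Thus
$$G(F_k)_s\longrightarrow\sigma_s(x)^\dagger\sigma_s(x).$$
Since $\sigma_s(K^d)$ is dense in $\mathbb C^d$, we obtain all positive semidefinite matrices. ∎

**Lemma 3.** *There are a concatenation of grids $F$ and a non-zero column vector $\tau$ over $K$ such that:*

1. *$G(F)=G(V\otimes\tau)$;*
2. *the rows of $F$ and the rows of $V\otimes\tau$ generate the same subgroup $\Lambda$ of $K^d$, of rank $d\,[K:\mathbb Q]$.*

*Proof.* We write $\operatorname{ri}$ for the relative interior. We first show that $\operatorname{ri}\mathcal C$ meets $\operatorname{ri}\mathcal C'$.

A convex set and its closure have the same relative interior, so $\mathbb T$ preserves both relative interiors. The average of a point lies in the convex hull of its compact orbit. We can therefore choose invariant tensors $H\in\operatorname{ri}\mathcal C$ and $H'\in\operatorname{ri}\mathcal C'$. Both lie in $\mathcal Z$.

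Each $\sigma_s(V)$ has rank $d$, so the blocks of $G(V)$ are positive definite. Since $H'-\delta G(V)\in\mathcal C'$ for small $\delta>0$, the blocks of $H'$ are positive definite too. Hence $H'-\delta H\in\mathcal Z$ for small $\delta>0$. By Lemma 2,
$$H'=\delta H+(H'-\delta H)\in\operatorname{ri}\mathcal C+\overline{\mathcal C}\subseteq\operatorname{ri}\mathcal C .$$

The set $\operatorname{ri}\mathcal C\cap\operatorname{ri}\mathcal C'$ is thus non-empty. It is open in the intersection of the linear spans of the two cones, and both spans are rational subspaces. It therefore contains a rational point $G^*$.

We next arrange the second property. Let $F_0'$ be the concatenation of the lists $\omega V$, where $\omega$ runs over a $\mathbb Q$-basis of $K$. Its rows generate a lattice $\Lambda$ of rank $d\,[K:\mathbb Q]$. Choose a positive integer $q$ such that
$$q\,\Lambda\,(W_1\otimes\dots\otimes W_n)\subseteq\Lambda\qquad\text{for all }W_i\in\mathcal W_i .$$
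Give each sender the local list that consists of $q^2$ copies of the identity and one copy of $qW$ for every $W\ne\mathbb 1$. A grid with these lists and a seed in $\Lambda$ contains its seed, and all its rows lie in $\Lambda$. Let $F_0$ be the concatenation of such grids, with seeds running over a basis of $\Lambda$. Its rows generate $\Lambda$.

For a small rational $\delta>0$, we have
$$G^*-\delta G(F_0)\in\mathcal C,\qquad G^*-\delta G(F'_0)\in\mathcal C' .$$
By Carathéodory's theorem, a rational point of a cone generated by rational vectors is a non-negative rational combination of them. Hence
$$\delta G(F_0)+\sum_k\alpha_kG(F_k)=\delta G(F_0')+\sum_l\beta_lG(t_lV)$$
for some grids $F_k$, numbers $t_l\in K$ and rationals $\alpha_k,\beta_l\ge0$. Multiplying a seed or a number $t_l$ by a positive integer multiplies the corresponding tensor by its square. After adjusting the coefficients, we may thus assume that all rows lie in $\Lambda$.

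Finally, clear denominators and read the integer coefficients as numbers of repetitions. The left side becomes $G(F)$ for a concatenation of grids containing $F_0$. The right side becomes $G(V\otimes\tau)$ for a list containing $F_0'$. ∎

#### 3.1.3 From equal Gram tensors to a dyadic isometry

The first property in Lemma 3 would already give a rational isometry. The second allows us to remove odd denominators.

**Lemma 4.** *Let $X$ and $Y$ be integer matrices with $D$ columns. Suppose that the rows of each generate $\mathbb Z^D$ and that $X^{\mathsf T}X=Y^{\mathsf T}Y$. Then there is a dyadic matrix $R$ with*
$$R^{\mathsf T}R=\mathbb 1,\qquad RX=\begin{pmatrix}Y\\0\end{pmatrix}.$$

*Proof.* Put $G=X^{\mathsf T}X$, and consider the affine space of real matrices $N$ such that
$$NX=Y,\qquad N^{\mathsf T}Y=X. \tag{3}$$
By assumption, $X$ and $Y$ have integer left inverses $X^-$ and $Y^-$. Substitution shows that the integer matrix
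$$YX^-+(Y^-)^{\mathsf T}X^{\mathsf T}-(Y^-)^{\mathsf T}GX^-$$
satisfies (3). The homogeneous system has a basis of integer solutions, so dyadic matrices are dense in the affine space. The space also contains the partial isometry $YG^{-1}X^{\mathsf T}$. We can therefore fix a dyadic solution $N$ with $\|N\|<2$.

The dyadic matrix $P=\mathbb 1-N^{\mathsf T}N/4$ is positive definite. We claim that $P=S^{\mathsf T}S$ for some dyadic, possibly rectangular, matrix $S$. Choose $\varepsilon>0$ below the least eigenvalue of $P$, and a dyadic $S_0$ close to $(P-\varepsilon\mathbb 1)^{1/2}$. Then $P-S_0^{\mathsf T}S_0$ is dyadic and close to $\varepsilon\mathbb 1$, so it is diagonally dominant. It is therefore a sum of terms $c\,ww^{\mathsf T}$, with $c\geq0$ dyadic and $w$ of the form $e_a$ or $e_a\pm e_b$. A term with $c=l/4^k$ is obtained by appending $l$ copies of the row $2^{-k}w^{\mathsf T}$ to $S_0$. This proves the claim.

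Now $J=\begin{pmatrix}N/2\\S\end{pmatrix}$ is a dyadic isometry. Let $\Pi$ be the projector onto its upper block. By (3), we have $J^{\mathsf T}\Pi JX=X/4$. We apply one step of oblivious amplitude amplification [15] and define the dyadic isometry
$$R=(2JJ^{\mathsf T}-\mathbb 1)(\mathbb 1-2\Pi)J .$$
Then
$$RX=JX-4J(J^{\mathsf T}\Pi JX)+2\Pi JX=2\Pi JX=\begin{pmatrix}Y\\0\end{pmatrix}.\qquad∎$$

#### 3.1.4 Clifford+T circuits without communication

For two parties, the next lemma is known [9, 10]. We give a proof for any number of senders, based on the same teleportation idea.

**Lemma 5.** *Suppose that the senders jointly hold qubits in an unknown state $\varphi$, and let $C$ be a Clifford+T circuit. With finitely many shared Bell pairs, algebraic local operations and no communication, they can arrange that sender 1 holds $P(\mathbf r)\,C\varphi$. Here $\mathbf r=(r_1,\dots,r_n)$ lists their measurement outcomes, its distribution is independent of $\varphi$, and $P(\mathbf r)$ is a Pauli operator determined by $\mathbf r$.*

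*Proof.* Teleportation without the final correction moves qubits from one sender to another. It applies a Pauli operator determined by a uniformly random outcome. The senders begin by moving all qubits to sender 1 in this way.

Sender 1 applies the Clifford gates of $C$ directly, since they map Pauli operators to Pauli operators. When she applies a $T$ gate, the error $P(\mathbf r)$ becomes the Clifford operator $TP(\mathbf r)T^\dagger$. It thus suffices to show how to apply a Clifford operator $C_{\mathbf r}$ that depends on everybody's outcomes so far, at the cost of a new Pauli error.

The senders run the following routine once for each possible value $\boldsymbol\rho$ of $\mathbf r$.

1. Sender 1 places the data in register $0$ and prepares blank registers $1,\dots,n$ of the same size.
2. All registers are teleported through the senders $1,\dots,n$. Sender $i$ swaps registers $i-1$ and $i$ if $r_i=\rho_i$.
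3. Sender $n$ applies $C_{\boldsymbol\rho}$ to register $n$.
4. The registers are teleported back through the senders $n,\dots,1$, and each undoes her swap. Sender 1 discards the blank registers.

Ignore the teleportation errors for a moment. The data reach register $n$ if and only if $\mathbf r=\boldsymbol\rho$, and they always return to register $0$. Thus $C_{\boldsymbol\rho}$ acts on the data if $\mathbf r=\boldsymbol\rho$, and on a blank register otherwise. All these operations are Clifford, so the teleportation errors can be commuted to the end, where they form a Pauli operator determined by the outcomes.

Each sender's operations depend only on her own outcomes. Operations of different senders commute, so no synchronization is needed. ∎

#### 3.1.5 The protocol

*Proof of Theorem 1.* Take $F$, $\tau$ and $\Lambda$ from Lemma 3. Let $\Lambda_0$ be a matrix whose rows form a basis of $\Lambda$, and write
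$$F=X\Lambda_0,\qquad V\otimes\tau=Y\Lambda_0$$
with integer matrices $X$ and $Y$. In this basis, the two Gram tensors have the matrices $X^{\mathsf T}X$ and $Y^{\mathsf T}Y$. Lemma 4 therefore applies, and gives a dyadic isometry $R$ such that, for every input $\psi$,
$$RF\psi=\begin{pmatrix}V\psi\otimes\tau\\0\end{pmatrix}.$$
The matrix
$$\begin{pmatrix}0&R^{\mathsf T}\\R&\mathbb 1-RR^{\mathsf T}\end{pmatrix}$$
is dyadic and orthogonal, and it sends $(F\psi,0)$ to $(0,RF\psi)$.

Encode each label $y_i$, each space $B_j$, the space $E$ and the index of $\tau$ in qubits. Pad the matrix above with an identity block, and permute its rows and columns to agree with these encodings. We obtain a dyadic unitary on qubits that maps
$$c^{-1/2}F\psi\otimes|0\cdots0\rangle\ \longmapsto\ V\psi\otimes\frac{\tau}{\|\tau\|}\otimes|0\cdots0\rangle .$$
By (F3), it is a Clifford+T circuit.

The senders apply Lemma 1, followed by Lemma 5 for this circuit. Sender 1 teleports the qubits that carry $B_j$ to receiver $j$ and discards the others. Every sender then sends all her outcomes to every receiver. Each receiver computes the Pauli error on his qubits and removes it. The result is exactly the given channel, and all the operations used are algebraic. ∎

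### 3.2 Unitaries and projective measurements

A projective measurement $(P_a)$ on $A_1\otimes\dots\otimes A_n$, *announced at $m$ locations*, is the channel
$$\rho\mapsto\sum_a\operatorname{tr}(P_a\rho)\,|a\rangle\langle a|^{\otimes m}.$$
For $m=1$, the senders can simply forward their inputs, so we assume $m\ge2$.

**Theorem 2.**

1. *A unitary $U$ from $\bigotimes_iA_i$ to $\bigotimes_jB_j$ can be split if and only if $(\bigotimes_j\beta_j)\,U\,(\bigotimes_i\alpha_i)$ is algebraic for some unitaries $\alpha_i$ on $A_i$ and $\beta_j$ on $B_j$.*
2. *A projective measurement $(P_a)$ announced at $m\geq2$ locations can be split if and only if there is a product unitary $\alpha=\bigotimes_i\alpha_i$ such that every $\alpha^\dagger P_a\alpha$ is algebraic.*

*Proof.* Sufficiency follows from Theorem 1, since local unitaries can be absorbed into a protocol. For necessity, we adapt the rigidity argument of Folkertsma et al. [12].

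Purify the protocol and route all shares through the senders. It then consists of a state $\Psi$, sender isometries $E_i$ and receiver isometries $D_j$, whose extra outputs are discarded. Their composite is the isometry
$$\Theta=\Big(\bigotimes_jD_j\Big)\Big(\bigotimes_iE_i\Big)(\mathbb 1\otimes|\Psi\rangle).$$
In the first case, exactness means that $\Theta=U\otimes|\Xi\rangle$ for a unit vector $\Xi$. In the second, it means that $Q_{j,a}\Theta=\Theta P_a$ for all $j$ and $a$, where $Q_{j,a}$ is the projector $|a\rangle\langle a|$ on $B_j$.

Fix all dimensions, and let the protocol, the target and (in the first case) $\Xi$ vary. The solutions form a real algebraic set defined over $\mathbb Q$. By (F1), the given solution is joined to an algebraic one by a piecewise $C^1$ path. Orbits under local unitaries are compact. It therefore suffices to show that the target stays in one orbit along any $C^1$ path of solutions.

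Along such a path, the product rule gives
$$h:=\Theta^\dagger\dot\Theta=\langle\Psi|\dot\Psi\rangle\mathbb 1+\sum_ig_i+\sum_jh_j ,$$
where
$$g_i=\langle\Psi|E_i^\dagger\dot E_i|\Psi\rangle,\qquad h_j=\Theta^\dagger\dot D_jD_j^\dagger\Theta .$$
Each $g_i$ is anti-Hermitian and acts on $A_i$ alone.

In the first case, $h$ differs from $U^\dagger\dot U$ by a scalar. Moreover, $h_j=U^\dagger b_jU$, where $b_j=\langle\Xi|\dot D_jD_j^\dagger|\Xi\rangle$ acts on $B_j$ alone. After taking anti-Hermitian parts and absorbing the scalars into $g_1$, we obtain
$$\dot U=\Big(\sum_jb_j\Big)U+U\Big(\sum_ig_i\Big).$$
Integrating this equation changes $U$ only by local unitaries.

In the second case, differentiating $P_a=\Theta^\dagger Q_{1,a}\Theta$ gives $\dot P_a=[P_a,h]$. For each $j$, choose $l\ne j$. Since $Q_{l,a}$ commutes with $\dot D_jD_j^\dagger$ and $Q_{l,a}\Theta=\Theta P_a$, the projector $P_a$ commutes with $h_j$. Hence $\dot P_a=[P_a,\sum_ig_i]$, which integrates to conjugation by a product unitary. ∎

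### 3.3 Removing intermediate nodes

We now allow an arbitrary relation between inputs and outputs.

**Theorem 3.** *If an algebraic channel is implemented exactly by a circuit that respects $\leadsto$, then it is implemented exactly by a one-round protocol along $\leadsto$.*

*Proof.* Fix the shape of the circuit and the dimensions of its wires. The choices of gates that implement the channel form a non-empty semialgebraic set over the real algebraic numbers. By (F1), we may assume that all gates are algebraic.

Insert an identity gate on each input and on each output. Add a source gate with a wire, possibly one-dimensional, to every other gate. Call the original gates *internal*. We remove them one at a time.

An internal gate without successors is a discard, which its predecessors can perform themselves. For any other internal gate, apply Theorem 1 with its predecessors as senders and its successors as receivers. Add the shared state to the source, append the senders' operations to the predecessors, and prepend the receivers' operations to the successors.

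Every new wire joins two gates that were already joined by a path. The new circuit is therefore acyclic and respects $\leadsto$. It is algebraic, implements the same channel, and has one internal gate fewer. At the end, only the source, the input gates and the output gates remain. ∎

### 3.4 Playing a quantum model

We say that a behavior of a spacetime game is *playable* if it is implemented exactly by a one-round protocol along the relation $i\prec x$ between $\mathcal I$ and $\mathcal X$. Write $S_x=\{i\in\mathcal I: i\prec x\}$.

**Definition 5 (Crown).** A crown in a family of sets consists of elements $i_1,\dots,i_k$ and sets $S_1,\dots,S_k$ of the family, with $k\ge3$, such that $i_a\in S_b$ if and only if $a\in\{b,b+1\}$ modulo $k$. A game is *crown-free* if the family $(S_x)_{x\in\mathcal X}$ has no crown.

Bell experiments with any number of observers are crown-free. So is any game with one spatial dimension in which $S_x$ consists of the observer nodes in the past light cone of $x$. Indeed, the observers of a crown would be pairwise spacelike, hence ordered along a line. Each past light cone would contain consecutive ones, and the cycle could not close.

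We use the following fact [16, 17]. For any crown-free family of subsets of a finite non-empty set, there is an element such that the sets containing it form a chain under inclusion.

**Lemma 6.** *In a crown-free game with perfect information, every behavior with a quantum model is implemented exactly by a circuit that respects $\prec$.*

*Proof.* Write $R_z$ for the product of projectors in Definition 1. For fixed $s$, the operators $R_z$ with $z\sim s$ form a projective measurement. They are orthogonal because two such histories first differ at one of Alfred's nodes that is active in both. They sum to the identity, as one sees by summing over the outcomes backwards along a linear extension of $\prec$.

For $a\in\chi(x)\cup\{\bot\}$, put
$$Q_{x,a}(s)=\sum_{z\sim s,\ z(x)=a}R_z .$$
Using a linear extension that starts with the ancestors of $x$, followed by $x$, shows that $Q_{x,a}(s)$ depends only on $(s_i)_{i\in S_x}$.

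*A circuit with a shared memory.* Let a common memory hold the model's state $\psi$ and a blank register for each $s_i$. Each observer $i$ writes $s_i$ into her register, with a gate labeled $\{i\}$. Each $x\in\mathcal X$ copies onto its output the value of the measurement
$$\Big(\sum_sQ_{x,a}(s)\otimes|s\rangle\langle s|\Big)_a ,$$
with a gate labeled $S_x$.

Merge gates with equal labels, letting the observer act first. Add identity gates for the other subsets of $\mathcal I$ and for a new greatest label $\top$. Run the gates in an order compatible with inclusion, preparing the memory at $\emptyset$ and discarding it at $\top$. This produces the behavior. We maintain two properties:

- Ordinary wires run only from smaller labels to larger ones.
- The gate at $S$ is a unitary in $\mathcal N_S\otimes(\text{operators on its wires})$, for a unital $*$-algebra $\mathcal N_S$ on the memory. Algebras with incomparable labels commute.

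Call a subset *live* if its gate uses the memory. Initially, the live sets have no crown, since singletons and the empty set cannot belong to one.

*Removing a live set.* Choose an element $i$ such that the live sets containing it form a chain. If this chain is non-empty, let $S$ be its least member. Let $S^+$ be the next member, or $\top$ if there is none, and put $S^-=S\setminus\{i\}$. Every live set strictly below $S$ is contained in $S^-$, and every live set strictly above $S$ contains $S^+$.

Choose a finite group $\Gamma$ of unitaries that spans $\mathcal N_S$, for example one generated by Weyl operators and signs in each simple summand. Just after the gate at $S^-$, prepare an ancilla in the uniform superposition over $\Gamma$ and apply $\sum_g g\otimes|g\rangle\langle g|$. This is the isometry
$$J\varphi=|\Gamma|^{-1/2}\sum_{g\in\Gamma}g\varphi\otimes|g\rangle .$$
It satisfies $Jg=\pi(g)J$, where $\pi$ is the right regular representation on the ancilla.

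Unitaries lift along surjections of finite-dimensional $C^*$-algebras. We can therefore lift the gate at $S$ from $\mathcal N_S$ to $\mathbb C[\Gamma]$, and let it act on the ancilla through $\pi$. Send the ancilla from $S^-$ through $S$ to $S^+$, and undo the controlled unitary just before the gate at $S^+$.

Every other gate that uses the memory in the meantime has a label incomparable with $S$, so it commutes with the controlled unitary. The behavior is therefore unchanged. A live set that is incomparable with $S^-$ or with $S^+$ is also incomparable with $S$, so both properties are preserved. The set $S$ is no longer live.

Repeating this step removes $i$ from all live sets, which creates no crown. By induction on the number of remaining elements, we reach a circuit in which only $\emptyset$ and $\top$ use the memory. The memory is then an ordinary wire, and a path from input $i$ to output $x$ requires $i\in S_x$. ∎

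**Theorem 4.** *Let $p$ be a behavior with algebraic probabilities in a crown-free spacetime game with perfect information. Then $p$ is playable with finite-dimensional systems if and only if it has a finite-dimensional quantum model.*

*Proof.* If $p$ has a quantum model, apply Lemma 6 and Theorem 3.

Conversely, purify a one-round protocol so that sender $i$ applies a unitary depending on $s_i$ and each receiver performs a projective measurement. In the Heisenberg picture, the measurement at $x$ depends only on $(s_i)_{i\in S_x}$. Define $(P_{x,a})_a$ by giving these settings the values that $x$ requires in order to be active, and by merging the outcome $\bot$ with a fixed action.

If two nodes are active in $z$, then any $s\sim z$ can be used for both, so their measurements commute. For such an $s$, the expectation in Definition 1 is the probability that the merged outputs agree with $z$ at all of Alfred's nodes that are active in $z$. By induction along $\prec$, this happens exactly when the history played is $z$. The expectation therefore equals $p(z)$. ∎

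## 4 Discussion

### 4.1 Controlled phases

Let $|\lambda|=1$. The two-qubit gate $\mathrm{diag}(1,1,1,\lambda)$ can be split if and only if $\lambda$ is algebraic. Sufficiency is Theorem 1. For necessity, the operator Schmidt coefficients of the gate are the singular values of $\left(\begin{smallmatrix}1&1\\1&\lambda\end{smallmatrix}\right)$. Their product $|\lambda-1|$ is invariant under local unitaries, so it is algebraic by Theorem 2.

Finite order is thus not required. For example, $\lambda=(3+4\mathrm i)/5$ admits a perfect protocol. So do algebraic phases that have Galois conjugates off the unit circle. The non-unitary case of Lemma 2 is what handles them.

### 4.2 Merging observers

Theorem 3 gives a physical counterpart to the merging of nodes in [4]. For algebraic channels, exact feasibility depends only on which inputs precede which outputs, so one may reason with a joint laboratory even if the geometry has no room for it. Without algebraicity this fails. The gate $\mathrm{diag}(1,1,1,e^{\mathrm i})$ can be performed when a meeting point exists, but no finite-dimensional circuit performs it in the configuration of Section 2.2.

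### 4.3 Instantaneous measurements

When Theorem 1 is applied to a measurement with a classical output, sender 1 can measure the output qubits herself, despite their Pauli error. Every algebraic joint measurement can therefore be replaced by spacelike-separated local measurements with finite entanglement. The result is a function of the local outcomes.

## 5 Related work

The closest work is that of Folkertsma et al. [12]. They show, for two parties, that exact protocols of a given size reach only finitely many local-unitary orbits, and they derive algebraicity constraints from this. The necessity half of Theorem 2 extends their argument to several parties and to measurements. We are not aware of an earlier converse.

Universal approximate protocols are due to Vaidman [6], Buhrman et al. [7], and Beigi and König [8]. Exact protocols for particular families were given by Yu, Griffiths and Cohen [11], Chakraborty and Leverrier [9], and Speelman [10]. Pauwels et al. [18] classify joint measurements by the finite entanglement needed to localize them. Dolev [19] and Ding et al. [20] use port-based teleportation to remove intermediate laboratories or rounds up to an arbitrarily small error. Theorem 3 does so without error for algebraic channels.

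The new step in our proof is the reduction of algebraic operations to dyadic ones by local encoding (Lemmas 1–4). It relies on exact synthesis [14] and oblivious amplitude amplification [15]. Catalytic embeddings [21] also lower the ring over which a circuit is defined, by means of an auxiliary state. The use of tensors over $\mathbb Q$ as a complete obstruction recalls the Dehn–Sydler theorem [22], and a related role of transcendence appears in Euclidean Ramsey theory [23].

Lemma 6 follows the line of results that derive a circuit from causal constraints, including those of Eggeling, Schlingemann and Werner [24] and of Lorenz and Barrett [25].

## 6 Conclusion and future work

We have shown that every finite-dimensional algebraic channel can be split exactly, and that algebraicity up to local unitaries characterizes the unitaries and the announced projective measurements that can be split. In crown-free games with perfect information, this identifies the playable algebraic behaviors with those that have a finite-dimensional quantum model.

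Two questions are left open here. The first is how the entanglement cost depends on the degree and height of the entries. The second is whether Theorem 4 holds for games with crowns. By Theorem 3, it would suffice to find a finite circuit of any shape that respects the causal order.
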